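# Robust Distributed Clustering without Replication: Pointwise Linear Codes at the Singleton Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing low-communication schemes for clustering on faulty machines replicate the data, so their storage grows in proportion to the number of faults. We show that replication is unnecessary. Let $n$ points in $\mathbb R^d$ be placed on $m$ machines with at most $t_s$ stragglers and $t_b$ Byzantines, where $\tau=t_s+2t_b<m$. We encode each point separately into $d+\tau\lceil d/(m-\tau)\rceil$ linear measurements, compared with $(\tau+1)d$ numbers under replication. In one round, a fusion center with no access to the data obtains an $\epsilon$-coreset for $k$-median or $k$-means. For constant failure probability, each machine reports on $\mathrm{poly}(k,m,\log n,1/\epsilon)$ points. The scheme uses public randomness independent of the data, and the adversary may know both. Among schemes that encode points separately and linearly, the storage is exactly optimal, and we characterize all feasible assignments. The construction extends to subspace clustering when each share has more coordinates than the dimension of the subspaces. There the messages are polynomial in the total sensitivity, and no running time is claimed.**

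## I. Introduction

In distributed clustering, $m$ machines summarize their parts of a dataset and a fusion center (FC) computes $k$ centers from the summaries. Some machines may be *stragglers*, which do not answer, and some may be *Byzantines*, which answer arbitrarily. Bulusu, Gandikota, Mazumdar, Rawat and Varshney [1] studied how much data each machine must hold for the FC to find a good solution despite such faults. Their schemes give every point to several machines.

**Clustering with Stragglers:** One distant point can dominate the clustering cost, so no point may be lost. With $t$ arbitrary stragglers, every point therefore needs $t+1$ copies. If a constant fraction of the machines may fail, the average machine holds a constant fraction of the dataset, however many machines there are.

**Clustering with Byzantines:** One forged point is as harmful as one lost point. The algorithms of [1] detect bad summaries at an FC that holds the data or coresets of it. An FC without such information needs $2t+1$ copies of every point.

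Storage systems avoid these factors by using error-correcting codes [2]. For clustering, the obstacle is communication. A machine holding a small piece of each point must decide which points matter. If the pieces are fixed blocks of coordinates, constructing a coreset requires $\Omega(n)$ communication even without faults [3]. We show that a randomized code removes this obstacle at no cost in storage.

### A. Our Results

We consider *pointwise linear schemes*, in which machine $i$ receives $A_{ij}$ linear measurements of point $j$, called its *share* of that point. Replication is the case $A_{ij}\in\{0,d\}$. The encoder never sees two points together, so it cannot do any clustering itself. Throughout, the FC holds no data, and the public randomness is independent of the data.

- **Characterization.** For $k\ge2$, any finite approximation requires every $m-\tau$ machines to hold, together, at least $d$ measurements of each point (Theorem III.1). This condition is also sufficient. It gives an $\epsilon$-coreset in one round and polynomial time, with probability $1-\delta$ and $\mathrm{poly}(k,m,\log n,1/\epsilon,1/\delta)$ shares per message (Theorem IV.4). This holds even when each share is a single number.
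- **Optimal load.** The least possible number of measurements per point is exactly $d+\tau\lceil d/(m-\tau)\rceil$ (Theorem V.1). This is the Singleton bound for recovering the point with unlimited communication. The redundancy falls from $\tau+1$ to at most $m/(m-\tau)+\tau/d$.
- **Nearly optimal messages.** Suppose $d/(m-\tau)$ is at least a constant times $\log\frac{km\log n}{\epsilon\delta}$. Then each machine sends $\frac{kd}{m-\tau}\,\mathrm{poly}(\epsilon^{-1}\log\frac{nm}{\delta})$ numbers. On grids of polynomial side length, this is optimal for one round up to the last factor (Theorem V.2).
- **Extensions.** We treat integer shares of bounded length (Proposition IV.5), subspace clustering under a bound on the total sensitivity (Theorem IV.6), and random faults (Corollary VI.1).

| Scheme | Faults | Numbers per point | FC needs data |
|---|---|---|---|
| [1], random assignment | $t\le m/2$ stragglers | $O(dt\log m)$ | no |
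| [1], random assignment | $t\le m/2$ Byzantines | $O(dt\log m)$ | yes |
| Best possible replication | both | $(\tau+1)d$ | no |
| This work | both | $d+\tau\lceil d/(m-\tau)\rceil$ | no |

TABLE I: Storage under adversarial faults.

For example, with $d=1000$, $m=100$ and ten Byzantines, we store 1,260 numbers per point where replication stores 21,000.

### B. Comparison with Previous Works

The Byzantine algorithms of [1] have approximation factors near 3 for $k$-median and 10 for $k$-means. A coreset gives $1+O(\epsilon)$ with the same exact solver at the FC. On the other hand, their machines send only $k$ points, and their informed FC tolerates a Byzantine majority.

Codes have been applied to clustering before. Li et al. [4] cut each point into pieces, apply a Lagrange code [5] for privacy, and run Lloyd's algorithm. Their communication is linear in $n$ in every iteration. Cohen-Addad et al. [6] give nearly optimal interactive protocols without faults. Prabhu et al. [7] study corruption of entries of a coreset that has already been built.

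Two works are closest in technique. Charikar et al. [8] showed, in the centralized setting, that one random projection onto a line suffices for a $\mathrm{poly}(k)$ approximation and for coreset sampling. Huang et al. [3] circumvent their lower bound by assuming that some party's coordinates approximately preserve all pairwise distances. They note that one malicious party defeats their protocol.

In our setting a projection can have distortion polynomial in $n$, and different machines see different projections. Yet, at minimum load, all honest holders of a point may be needed to decode it. They must select it without communicating, and the Byzantines must be unable to bias its weight. Lemmas IV.2 and IV.3 solve these two problems.

We also use $D^z$-sampling [9] in the continuous-time form of Makarychev et al. [10], sampling coordinated by shared random ranks [11], the Mettu–Plaxton radii [12], [13], and sensitivity sampling [14], [15].

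### C. Outline and Notation

Section II gives the model, and Section III the resilience property and the code. Section IV presents the algorithms. Section V constructs optimal assignments, and Section VI treats random faults. Deferred proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\operatorname{dist}(x,C)=\min_{c\in C}\|x-c\|$, with the Euclidean norm.

## II. System Model

The dataset is a list $P=(p_1,\dots,p_n)$ in $\mathbb R^d$. Let $\operatorname{cost}(P,C)=\sum_j\operatorname{dist}(p_j,C)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. OPT is its minimum over sets of $k\le n$ centers. We often use $(a+b)^z\le2a^z+2b^z$.

A pointwise linear scheme has an *assignment matrix* $A\in\{0,\dots,d\}^{m\times n}$. Public randomness, independent of $P$, determines a linear map $\mathbb R^d\to\mathbb R^{A_{ij}}$ for each $i,j$, and machine $W_i$ stores the image of $p_j$. Its *load* is $\sum_jA_{ij}$. We say that $W_i$ *holds* the indices in $J_i=\{j:A_{ij}>0\}$. Each machine sends one message. The FC sees only these messages and the public randomness. All maps are assumed measurable, and running times count real arithmetic operations.

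**Problem Statement:** An unbounded adversary sees $P$ and the public randomness. It then silences at most $t_s$ machines and replaces the messages of at most $t_b$ others. Put $\tau=t_s+2t_b<m$. A scheme *succeeds* if its output is correct for all choices of the adversary. We require success with probability at least $1-\delta$ for every $P$.

If more than $t_s$ machines are silent, the FC regards any $t_s$ of them as stragglers and the rest as having sent empty messages. Thus at most $t_b$ of the remaining, *responding* machines are faulty.

### A. Preliminaries

**Definition II.1.** A weighted subset of $P$ is an *$\epsilon$-coreset* if its weighted cost lies in $(1\pm\epsilon)\operatorname{cost}(P,C)$ for every solution $C$.

A $\beta$-approximate solution on a coreset is $\beta\frac{1+\epsilon}{1-\epsilon}$-approximate on $P$. Besides the Chernoff, Hoeffding and Bernstein inequalities, we use the following results.

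**Theorem II.1** ([16])**.** *For $\epsilon\in(0,1)$ there is a map $\phi:\mathbb R^d\to\mathbb R^D$, with $D=O(\epsilon^{-2}\log 2n)$, such that for all $j\in[n]$ and $c\in\mathbb R^d$,*
$$\|p_j-c\|\le\|\phi(p_j)-\phi(c)\|\le(1+\epsilon)\|p_j-c\|.$$

**Theorem II.2** ([17], [18])**.** *Any $M\ge2$ polynomials of degree at most 4 in $X$ real variables realize at most $M^{O(X)}$ sign patterns in $\{-,0,+\}^M$.*

If $F\in\mathbb R^{s\times d}$ has independent $\mathcal N(0,1/s)$ entries and $\|v\|=1$, the standard chi-square tail bounds give
$$\Pr\big[\|Fv\|>1+\sqrt{2x}\,\big]\le e^{-x},\qquad \Pr\big[\|Fv\|<\theta\big]\le(2\theta)^s. \tag{1}$$

Fix $\epsilon,\delta\in(0,1/4]$ and put $\Lambda=\lceil c_0\ln\frac{2nm}{\epsilon\delta}\rceil$. A probability is *negligible* if it is at most $(nm\Lambda)^{O(1)}e^{-\Lambda}$. We choose the absolute constant $c_0$ so that the negligible probabilities in each theorem sum to at most $\delta/2$.

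## III. Data Assignment

### A. The Resilience Property

**Property III.1** ($\tau$-resilience)**.** For every set $\mathcal R$ of $m-\tau$ machines and every $j\in[n]$, we have $\sum_{i\in\mathcal R}A_{ij}\ge d$.

**Observation III.1.** Suppose the honest messages for $P$ and $P'$ agree on $m-\tau$ machines. Then the adversary can give the FC the same view on both datasets.

Indeed, split the other machines into sets of sizes $t_s,t_b,t_b$, and silence the first. On input $P$, the second set sends its messages for $P'$. On input $P'$, the third sends its messages for $P$.

**Theorem III.1.** *Let $2\le k\le n$, and suppose $A$ violates Property III.1. For every pointwise linear scheme with matrix $A$, there is a dataset on which its probability of succeeding with any finite approximation factor is zero. This holds for messages of any length.*

*Proof.* Let $\mathcal R$ and $j$ violate the property. Fix the points other than $p_j$ so that they occupy a set $Z$ of exactly $k-1$ locations, and let $p_j=x\notin Z$. Then $\mathrm{OPT}=0$, and the only acceptable output is $Z\cup\{x\}$.

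Fix the randomness. The machines in $\mathcal R$ take fewer than $d$ measurements of $x$, so these measurements all vanish on some $v\ne0$. By Observation III.1, the scheme succeeds for at most one $x\notin Z$ on each line parallel to $v$. The successful $x$ therefore form a null set. By Fubini's theorem, almost every $x$ has success probability zero. □

### B. Encoding and Decoding

Let $A$ satisfy Property III.1, and let $s$ be its smallest nonzero entry. Let $M_i$ be the $d\times d$ matrix with rows $(1,a,\dots,a^{d-1})$ for $a=(i-1)d+1,\dots,id$. Any $d$ of these $md$ rows are independent. Draw one $d\times d$ matrix $G$ of independent standard Gaussians, which is invertible almost surely.

*The share of $p_j$ at $W_i$ consists of the first $A_{ij}$ coordinates of $M_iGp_j$.*

This is a Reed–Solomon code in a random basis. It does not depend on $k$, $z$ or $\epsilon$. Let $B_i$ consist of the first $s$ rows of $M_i$, and put
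$$F_i=s^{-1/2}(B_iB_i^T)^{-1/2}B_iG. \tag{2}$$
Machine $W_i$ can compute $F_ip_j$ for every $j\in J_i$. Since $(B_iB_i^T)^{-1/2}B_i$ has orthonormal rows, $F_i$ has independent $\mathcal N(0,1/s)$ entries. Different $F_i$ are dependent, but we only take union bounds over them.

A message is a list of indices with their shares.

**Lemma III.2.** *From the messages, the FC can compute in polynomial time a set $Q\subseteq[n]$ and the true points $(p_j)_{j\in Q}$. The set $Q$ contains every index that was reported by all of its honest responding holders.*

*Proof.* Consider an index $j$ that occurs in some message. Let $c$ be the $(\tau+1)$-st largest entry of column $j$, and truncate all shares of $j$ to at most $c$ coordinates. The $m-\tau$ smallest entries are unchanged, so the total length is at least $d+\tau c$.

Call $x$ *consistent* if all but at most $t_b$ of the responding holders of $j$ sent the truncated share of $x$. If $x$ is consistent, its truncated shares differ from those of $p_j$ on at most $t_s+2t_b=\tau$ machines. They agree in at least $d$ coordinates, so $x=p_j$. Conversely, $p_j$ is consistent if all honest responding holders report it.

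To find a consistent $x$, erase the stragglers' coordinates and fill omitted shares with zeros. At least $d+2t_bc$ coordinates remain, and the codeword of a consistent $x$ differs from them in at most $t_bc$ places. Berlekamp–Welch decoding therefore finds $x$ if it exists. The FC puts $j$ in $Q$ exactly when the decoded vector is consistent. □

## IV. Straggler and Byzantine Resilient Clustering

We first give a centralized coreset algorithm whose output is determined by a small set of *essential* indices. We then show that each machine can list a small superset of the essential indices it holds, using only its own projection.

### A. A Sampler That Ignores Inessential Points

Set $N=64k\Lambda$, $R=2\Lambda$ and $\lambda=c_1\Lambda^2/\epsilon^6$, where $c_1$ is a large absolute constant.

A *race* uses independent rate-one exponential *clocks* $E_1,\dots,E_n$. At time zero, the index with the smallest clock $E_*$ *fires*. Let $C(u)$ be the set of points whose indices have fired by time $u$, and define
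$$H_j(u)=E_*+\int_0^u\operatorname{dist}(p_j,C(v))^z\,dv. \tag{3}$$
Index $j$ fires when $H_j(u)$ reaches $E_j$. Ties have probability zero.

The race stops at the time $T$ of the $N$-th firing. If there is no such time, then $T=\infty$, and $C(T)$ contains every data point and has fewer than $N$ elements. Write $H_j=H_j(T)$. We always have $H_j(u)\le E_j$, with equality once $j$ has fired.

**Algorithm 1** Centralized sampler

1. **Initialize:** public clocks $E_j^\nu$ for $\nu\in[R]$ and public uniform variables $U_j\in[0,1]$, all independent of each other and of $G$.
2. Run the $R$ races, obtaining values $H_j^\nu$.
3. Set $\pi_j=\min\{1,\lambda\max_\nu H_j^\nu\}$.
4. **Return** the points $p_j$ with $U_j\le\pi_j$, with weights $1/\pi_j$.

An index is *essential* if it fires in some race or is returned.

**Lemma IV.1.** *Except with negligible probability, $\sum_jH_j^\nu\le2N$ for every $\nu$, and Algorithm 1 returns an $\epsilon$-coreset of at most $4\lambda RN$ points.*

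The proof is in Appendix A.

**Lemma IV.2.** *Let $Q$ be any set containing all essential indices. Run on $(p_j)_{j\in Q}$ with the same parameters and random variables, Algorithm 1 returns the same weighted set as on $P$.*

*Proof.* In each race, the smallest clock belongs to an index in $Q$. Suppose the two runs agree up to some firing. The functions $H_j(u)$, $j\in Q$, then agree until the next firing. The next index to fire on $P$, if any, lies in $Q$, so it also fires next on $Q$, at the same time. By induction the trajectories coincide. Hence $\pi_j$ is the same for every $j\in Q$, and no index outside $Q$ is returned in either run. □

### B. Resilient Distributed $k$-Median and $k$-Means

Let the machines use a deterministic $\alpha$-approximate clustering algorithm. A constant $\alpha$ is achievable in polynomial time [12]. Put
$$\kappa=1+\sqrt{2\Lambda},\qquad \theta=\frac12\Big(\frac{\delta}{10m\lambda R^2N^2}\Big)^{1/s},\qquad \Gamma=20\alpha\Lambda\Big(\frac\kappa\theta\Big)^z,\qquad L=12\lambda\Gamma N .$$

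**Algorithm 2** Resilient distributed clustering

1. **Initialize:** store $P$ with the code of Section III-B.
2. Each $W_i$ computes $y_j=F_ip_j$ for $j\in J_i$, and an $\alpha$-approximate clustering of these points with $N$ centers. Let $V$ be its cost.
3. For $j$ in a local cluster $K$ with center $c$ and average cost $\mu_K$, $W_i$ sets
$$\sigma_j=\frac NV\big(\|y_j-c\|^z+\mu_K\big)+\frac1{|K|},$$
omitting the first term if $V=0$.
4. $W_i$ reports $j$ and its share if $\min\{U_j/\lambda,E_j^1,\dots,E_j^R\}\le\Gamma\sigma_j$.
5. The FC treats messages with more than $L$ shares as empty, and computes $(p_j)_{j\in Q}$ by Lemma III.2.
6. **Return** the output of Algorithm 1 on $(p_j)_{j\in Q}$.

The local scores $\sigma_j$ are never sent and play no part in the weights. The next lemma is the main step. It needs a lower bound on projected distances only between essential points. This is why a one-dimensional projection suffices.

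**Lemma IV.3.** *Except with probability $\delta/2$ plus a negligible term, Step 4 at every machine $W_i$ selects all essential indices in $J_i$, and at most $L$ indices in total.*

*Proof.* Assume the conclusions of Lemma IV.1. At most $RN$ indices fire, and at most $5\lambda RN$ are essential. We use three further events.

(i) $\|F_i(p_j-p_l)\|\le\kappa\|p_j-p_l\|$ for all $i,j,l$. By (1), this fails with negligible probability.

(ii) $\|F_i(p_j-p_l)\|\ge\theta\|p_j-p_l\|$ for all $i$, all essential $j$, and all $l$ that fire in some race. These indices are independent of $G$. By (1), the failure probability is at most $5m\lambda R^2N^2(2\theta)^s=\delta/2$.

(iii) For every machine, local cluster $K$ and race $\nu$, some $l\in K$ satisfies $\|y_l-c\|^z\le2\mu_K$ and $E_l^\nu\le2\Lambda/|K|$. At least half of $K$ satisfies the first inequality, and the clusters are independent of the clocks. Each instance therefore fails with probability at most $e^{-\Lambda}$.

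Fix a machine $W_i$, an essential $j\in J_i$ in a local cluster $K$, and a race. Take $l\in K$ from (iii). By (ii), the triangle inequality and (i), at every time $v$,
$$\theta\operatorname{dist}(p_j,C(v))\le\operatorname{dist}(y_j,F_iC(v))\le\|y_j-y_l\|+\kappa\operatorname{dist}(p_l,C(v)).$$
Raise this to the power $z$ and integrate. Since $\theta\le1\le\kappa$ and $H_l\le E_l$, equation (3) gives
$$\theta^zH_j\le2T\|y_j-y_l\|^z+2\kappa^zE_l. \tag{4}$$
The choice of $l$ implies
$$E_l\le2\Lambda\sigma_j,\qquad \|y_j-y_l\|^z\le2\|y_j-c\|^z+4\mu_K\le4V\sigma_j/N.$$

The set $F_iC(T)$ has at most $N$ points, so (i) gives $V\le\alpha\kappa^z\operatorname{cost}(P,C(T))$. If $T=\infty$, then $V=0$ and $y_j=y_l$, and the first term of (4) is absent. Otherwise (3) gives
$$T\operatorname{cost}(P,C(T))\le\sum_{j'}H_{j'}\le2N,$$
so $TV\le2\alpha\kappa^zN$. In both cases,
$$\theta^zH_j\le16\alpha\kappa^z\sigma_j+4\Lambda\kappa^z\sigma_j .$$
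Thus $H_j^\nu\le\Gamma\sigma_j$ for every race $\nu$.

If $j$ fires in race $\nu$, then $E_j^\nu=H_j^\nu\le\Gamma\sigma_j$. If $j$ is returned, then $U_j/\lambda\le\max_\nu H_j^\nu\le\Gamma\sigma_j$. Either way, $W_i$ selects $j$.

Finally, $\sum_{j\in J_i}\sigma_j\le3N$. Given $G$ alone, the selections are independent, and their expected number is at most $3N\Gamma(\lambda+R)\le L/2$. By the Chernoff bound, the number exceeds $L$ with negligible probability. □

**Theorem IV.4.** *Let $z\in\{1,2\}$, let $A$ satisfy Property III.1, and let $s$ be its smallest nonzero entry. For every $P$, the following holds with probability at least $1-\delta$ over the public randomness. For all choices of at most $t_s$ stragglers, at most $t_b$ Byzantines and their messages, Algorithm 2 returns the same $\epsilon$-coreset, of size $O(k\Lambda^4/\epsilon^6)$. Each honest machine sends at most*
$$L=O\!\left(\frac{\alpha k\Lambda^5}{\epsilon^6}\,\Psi^{z/s}\right)\ \text{shares},\qquad\text{where }\Psi=\frac{mk^2\Lambda^6}{\delta\epsilon^6}.$$
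*In particular, $L=O(\alpha k\Lambda^5/\epsilon^6)$ when $s\ge\log\Psi$.*

*Proof.* The conclusions of Lemmas IV.1 and IV.3 hold together with probability at least $1-\delta$. They do not involve the adversary. Given them, no honest message is discarded, and every essential index is reported by all its honest responding holders.

By Lemma III.2, whatever the adversary does, the FC obtains the true points on some superset $Q$ of the essential indices. By Lemma IV.2, its output equals that of Algorithm 1 on $P$, which is a coreset by Lemma IV.1. The bounds follow by substituting the parameters. □

*Remark 1 (Time Complexity).* Each machine solves one clustering problem in dimension $s$. Given access to the public randomness by index, the FC runs in time $\mathrm{poly}(m,d,L)$, which is polylogarithmic in $n$.

The saving does not come from packing several numbers into one real.

**Proposition IV.5.** *For $P\subseteq[\Delta]^d$, Theorem IV.4 holds, with failure probability $4\delta$, for a code whose stored and transmitted coordinates are integers of $\log_2\Delta+O(\log\frac{ndm}\delta)$ bits.*

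The proof is in Appendix B.

### C. Resilient Distributed $(r,k)$-Subspace Clustering

Now let a solution $C$ be a union of $k$ affine subspaces of dimension $r<d$. The *sensitivity* of $p_j$ is the supremum of $\operatorname{dist}(p_j,C)^z/\operatorname{cost}(P,C)$ over solutions of positive cost. Let $\mathfrak S\ge1$ bound the sum of the sensitivities of every list of at most $n$ points in $\mathbb R^{r+1}$.

**Theorem IV.6.** *Let $z\in\{1,2\}$, and let $A$ satisfy Property III.1 with $s\ge r+1$. With the code of Section III-B, there is a one-round scheme that succeeds with probability at least $1-\delta$ in returning an $\epsilon$-coreset for $(r,k)$-subspace clustering. Each message has $\mathrm{poly}(\mathfrak S,k,d,m,\Lambda,1/\epsilon,1/\delta)$ shares.*

The proof is in Appendix C. We make no claim about running time here.

For $k=1$, which includes PCA, the signed distances to hyperplanes of $\mathbb R^{r+1}$ lie in a subspace of $\mathbb R^n$ of dimension at most $r+2$. An orthonormal basis (for $z=2$) or an Auerbach basis (for $z=1$) then shows that we may take $\mathfrak S=r+2$. For $r=1$ and fixed $k$, we may take $\mathfrak S=O(\log n)$ [19]. In general $\mathfrak S$ need not be small.

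## V. Construction of Data Assignment Matrix

**Theorem V.1.** *Let $\ell^*=d+\tau\lceil d/(m-\tau)\rceil$. Every matrix with Property III.1 has column sums at least $\ell^*$, and hence maximum load at least $n\ell^*/m$. There is an explicit such matrix with column sums $\ell^*$, maximum load at most $\lceil n/m\rceil\ell^*$, entries at most $\lceil d/(m-\tau)\rceil$, and $s=\max\{1,\lfloor d/(m-\tau)\rfloor\}$.*

*Proof.* The $m-\tau$ smallest entries of a column sum to at least $d$. The largest of them is therefore at least $\lceil d/(m-\tau)\rceil$, and so is each of the other $\tau$ entries. This proves the lower bound.

For the construction, write $d$ as a sum of $m-\tau$ nonnegative integers that differ by at most one. Append $\tau$ entries equal to $\lceil d/(m-\tau)\rceil$. Deleting any $\tau$ entries leaves a sum of at least $d$. Use the successive cyclic shifts of this vector as columns. Every $m$ consecutive columns give each machine $\ell^*$ coordinates. □

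Theorems III.1, IV.4 and V.1 determine the optimal storage of pointwise linear schemes for all $d$, $m$, $t_s$, $t_b$ with $\tau<m$, and all $k\ge2$.

If $m-\tau$ divides $d$, the redundancy is exactly $m/(m-\tau)$. If also $\log\Delta\gg\log(ndm/\delta)$, Proposition IV.5 meets the Singleton bound in bits up to a factor $1+o(1)$. That bound applies to every code from which the dataset can be recovered, including nonlinear codes that mix points.

**Theorem V.2.** *Let $k\le\Delta^d$. Suppose a one-round scheme, with any data encoding, succeeds with probability at least $1/2$ in finding a finite-factor solution for every $P\subseteq[\Delta]^d$. If its messages have at most $b$ bits, then*
$$(m-\tau)(b+1)\ge k(d\log_2\Delta-\log_2k)-1.$$

*Proof.* For each $k$-subset of $[\Delta]^d$, fix a dataset with that support. The support is its only acceptable output. Some value of the randomness succeeds on half of these datasets. By Observation III.1, they produce distinct tuples of messages on the first $m-\tau$ machines. Hence
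$$2^{(m-\tau)(b+1)}\ge\frac12\binom{\Delta^d}{k}\ge\frac12\Big(\frac{\Delta^d}k\Big)^k.\qquad\square$$

Suppose $s\ge\log\Psi$, $\Delta\ge ndm/\delta$ and $\alpha=O(1)$. With the matrix of Theorem V.1, our messages then match this bound up to a factor $O(\Lambda^5/\epsilon^6)$.

*Remark 2.* When $d<m-\tau$, the optimal pointwise redundancy is $1+\tau/d$. For $k$-means, it can be lowered to $m/(m-\tau)$ by encoding several points together. Concatenate the points in groups of $B$, where $B\mid n$ and $(m-\tau)\mid Bd$. Squared distances add, so the cost of the concatenated points for $C^B$ equals $\operatorname{cost}(P,C)$. Theorem IV.4 then applies with $k^B$ in place of $k$, provided $k^B\le n$. The messages remain polylogarithmic in $n$ but are exponential in $B$.

## VI. Random Fault Model

Suppose each machine is independently a straggler with probability $\eta_s$ and a Byzantine with probability $\eta_b$, where $\eta_s+2\eta_b<1$. For random stragglers, the constructions of [1] use $O(\log m)$ copies of each point.

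**Corollary VI.1.** *Let the integer $g\le m$ satisfy $g(1-\eta_s-2\eta_b)-3\sqrt{g\ln(2m/\delta)}\ge d$. Then $g$ numbers per point suffice to obtain an $\epsilon$-coreset for $k$-median or $k$-means in one round, with probability at least $1-2\delta$ and messages of $\mathrm{poly}(k,m,\Lambda,1/\epsilon,1/\delta)$ numbers.*

*Proof.* Form $\lfloor m/g\rfloor$ groups of $g$ machines, and divide the points among the groups. By Hoeffding's inequality, with probability at least $1-\delta$, the numbers of stragglers and of Byzantines in every group exceed their means by at most $\sqrt{g\ln(2m/\delta)}$. For these fault bounds, the all-ones matrix on each group has Property III.1. Apply Theorem IV.4 to each group with failure probability $\delta/m$, and take the union of the coresets. A group with fewer than $k$ points reports all of them. □

For fixed $\eta_s,\eta_b$, with $d\gg\log(m/\delta)$ and enough machines, the redundancy is $(1+o(1))/(1-\eta_s-2\eta_b)$.

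## VII. Conclusion

Within pointwise linear encodings, robust $k$-median and $k$-means with short messages need exactly as much storage as robust recovery of the points. One round suffices, and the FC needs no trusted data.

Our guarantee assumes that the data are not chosen as a function of the public randomness. The exponents in $L$ have not been optimized, and we do not know whether messages nearly linear in $k$ are possible at minimum load with single-coordinate shares. The optimal load for subspace clustering when $d<(r+1)(m-\tau)$ is also left open.

## Appendix

### A. Proof of Lemma IV.1

**Local radii.** If $\mathrm{OPT}>0$, let $f=\mathrm{OPT}/k$. Otherwise choose $f>0$ so that $3f^{1/z}$ is smaller than every nonzero distance between data points. Define
$$B_j(r)=\{l:\|p_l-p_j\|\le r\},\qquad r_j=\min\{r:r^z|B_j(r)|\ge f\},\qquad q_j=r_j^z/f .$$
Then $0<q_j\le1$. The closed ball $B_j(r_j)$ contains at least $1/q_j$ indices, and the corresponding open ball contains at most $1/q_j$.

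Let $j$ lie in an optimal cluster $O$ with center $o$ and average cost $\mu$. At least half of the $l\in O$ have $\|p_l-o\|^z\le2\mu$. Hence $r_j^z\le2\|p_j-o\|^z+4\mu+2f/|O|$. Summing gives
$$\sum_jq_j\le6\,\mathrm{OPT}/f+2k\le8k. \tag{5}$$

**Lemma A.1.** *Except with negligible probability, $\sum_jH_j^\nu\le2N$ for all $\nu$, and $\max_\nu H_j^\nu\ge q_j/8$ for all $j$.*

*Proof.* Consider one race. Initially $\sum_jH_j(0)=nE_*$, which is a rate-one exponential. After each firing, the residual clocks $E_j-H_j(u)$ of unfired indices are independent rate-one exponentials, by memorylessness. So the sum grows by a fresh rate-one exponential until the next firing, unless it has stopped growing for good. Thus $\sum_jH_j$ is stochastically dominated by a sum of $N$ independent exponentials. It exceeds $2N$ with probability at most $(2/e)^N$.

For all $j,l$ and finite $u\le T$, equation (3) and the triangle inequality give
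$$H_j(u)\le2u\|p_j-p_l\|^z+2H_l(u). \tag{6}$$
Except with probability $ne^{-\Lambda}$, every ball $B_j(r_j)$ contains an $l$ with $E_l\le\Lambda q_j$. If $j$ fires by time $1/f$, then (6) gives $E_j\le2q_j+2\Lambda q_j\le4\Lambda q_j$. By (5), the expected number of indices with $E_j\le4\Lambda q_j$ is at most $N/2$. There are fewer than $N$ of them except with probability $e^{-N/6}$. Hence, except with negligible probability, $T>1/f$ in every race.

Fix $j$. With probability at least $e^{-1/2}>1/2$, every clock in the open ball of radius $r_j$ around $p_j$ exceeds $q_j/2$. This happens in at least one race except with probability $2^{-R}$. In such a race, let $u=1/f$, and let $l$ be an index fired by time $u$ whose point is nearest to $p_j$. Then $H_j(u)\ge u\|p_j-p_l\|^z$.

If $\|p_j-p_l\|\ge r_j$, this gives $H_j\ge q_j$. Otherwise, (6) with $j$ and $l$ exchanged gives
$$q_j/2<E_l=H_l(u)\le4H_j(u).\qquad\square$$

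Fix clocks satisfying Lemma A.1. Then $\sum_j\pi_j\le2\lambda RN$, and the size bound follows from the Chernoff bound. Let $w_j$ equal $1/\pi_j$ if $j$ is returned, and zero otherwise. The $w_j$ are independent with mean one. Each is either identically one or at most $8/(\lambda q_j)$.

We show that these weights give an $O(\epsilon)$-coreset. Rescaling $\epsilon$ changes only $c_1$. The decomposition into anchor costs and differences follows [15].

**Anchors.** Scan the indices in increasing order of $r_j$. Make $j$ an *anchor* if no earlier anchor lies within distance $3r_j$. Distinct anchors $a,b$ are more than $3\max\{r_a,r_b\}$ apart, so the balls $B_a(r_a)$ are disjoint. Assign each $j\in B_a(r_a)$ to $a$, and every other $j$ to an earlier anchor within distance $3r_j$. Let $a(j)$ be the anchor of $j$, let $K_a$ be the class of $a$, and put $\rho_j=\|p_j-p_{a(j)}\|$.

We claim that $r_{a(j)}\le\frac32r_j$ and $\rho_j\le3r_j$. This is immediate for indices outside the anchor balls. Suppose $j\in B_a(r_a)$ and $r_j<\frac23r_a$. Some anchor $b$ with $r_b\le r_j$ lies within $3r_j$ of $p_j$. Then $b\ne a$ and $\|p_a-p_b\|<3r_a$, a contradiction. So $\rho_j\le r_a\le\frac32r_j$. Consequently,
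$$q_j\ge\frac1{3|K_{a(j)}|},\qquad \rho_j^z\le9fq_j. \tag{7}$$
The random weights in $K_a$ are thus at most $24|K_a|/\lambda$. By Bernstein's inequality, except with negligible probability,
$$\sum_{j\in K_a}w_j\in(1\pm\epsilon)|K_a|\quad\text{for every anchor }a. \tag{8}$$
If $\mathrm{OPT}=0$, each class consists of coincident points, and (8) finishes the proof. Assume now that $\mathrm{OPT}>0$.

**Discretization.** Apply Theorem II.1. It changes each distance from a data point by a factor of at most $1+\epsilon$. Since every solution costs at least OPT, it suffices to prove, for the embedded points and all $k$-sets $C\subseteq\mathbb R^D$, that
$$\Big|\sum_j(w_j-1)\operatorname{dist}(p_j,C)^z\Big|=O(\epsilon)\big(\operatorname{cost}(P,C)+\mathrm{OPT}\big). \tag{9}$$
Here OPT keeps its original value. By (5) and (7), the embedded points satisfy $\rho_j^z\le36fq_j$ and $\sum_j\rho_j^z\le288\,\mathrm{OPT}$.

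Write $u_j=\operatorname{dist}(p_j,C)$, $v_j=\operatorname{dist}(p_{a(j)},C)$ and $\beta=2\epsilon^{1-z}$. Since $|u_j-v_j|\le\rho_j$, we have $|u_j^z-v_j^z|\le\epsilon v_j^z+\beta\rho_j^z$. Let $e_j(C)$ be $u_j^z-v_j^z$ clipped to the interval $[-\beta\rho_j^z,\beta\rho_j^z]$. Then
$$|u_j^z-v_j^z-e_j(C)|\le\epsilon v_j^z.$$

Let $Z=(288\,\mathrm{OPT})^{1/z}/\epsilon$, so that $\rho_j\le\epsilon Z$. Let $\gamma=\epsilon^3Z/(c_2n)$ for a large constant $c_2$. The union of the balls of radius $2Z$ around the data points has a $\gamma$-net of size $\exp(O(\Lambda^2/\epsilon^2))$. Obtain $C'$ from $C$ by deleting the centers outside this union and moving the others to nearest net points. Put $e_j(\emptyset)=0$. There are two cases.

- If $v_j\le Z$, the centers nearest to $p_j$ and $p_{a(j)}$ are retained. Both distances change by at most $\gamma$, so $|e_j(C)-e_j(C')|=O(\gamma Z^{z-1})\le\epsilon\,\mathrm{OPT}/n$.
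- If $v_j>Z$, then $\beta\rho_j^z\le2\epsilon v_j^z$, so $|e_j(C)-e_j(C')|\le4\epsilon v_j^z$.

In both cases,
$$|u_j^z-v_j^z-e_j(C')|\le5\epsilon v_j^z+\epsilon\,\mathrm{OPT}/n. \tag{10}$$

**Concentration.** Fix $C'$. Each summand of $\sum_j(w_j-1)e_j(C')$ has absolute value $O(\beta\,\mathrm{OPT}/(k\lambda))$, and the total variance is $O(\beta^2\mathrm{OPT}^2/(k\lambda))$. By Bernstein's inequality, the sum exceeds $\epsilon\,\mathrm{OPT}$ in absolute value with probability at most
$$2\exp\big(-\Omega(\epsilon^4k\lambda)\big)=2\exp\big(-\Omega(c_1k\Lambda^2/\epsilon^2)\big).$$
There are $\exp(O(k\Lambda^2/\epsilon^2))$ sets $C'$. For large $c_1$, the bound therefore holds for all of them except with negligible probability.

Both $v_j$ and the right side of (10) are constant on each class $K_a$. So (8) and (10) bound the left side of (9) by $O(\epsilon)(\sum_jv_j^z+\mathrm{OPT})$. Finally, $\sum_jv_j^z\le2\operatorname{cost}(P,C)+576\,\mathrm{OPT}$. This proves (9) and Lemma IV.1. □

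### B. Proof of Proposition IV.5

Take a prime $q$ with $md<q\le2md$, and replace the entries of each $M_i$ by their residues modulo $q$. Any $d$ rows are independent modulo $q$, and hence over $\mathbb R$. Define $F_i$ by (2) for these rows.

Let $Y=\lceil2dmn^2/\delta\rceil$, and encode with the integer matrix $G'$ nearest to $YG$. Its entries are independent, and each takes any given value with probability at most $1/Y$. By the Schwartz–Zippel argument, $G'$ is singular with probability at most $d/Y\le\delta$. By Chebyshev's inequality, all entries of $G$ are at most $d/\sqrt\delta$ in absolute value, except with probability $\delta$. This gives the stated word length.

Replacing $G$ by $G'/Y$ in (2) changes $F_i$ by at most $d/(2Y)\le\delta/(4mn^2)$ in operator norm. By (1), except with probability $\delta$,
$$\|F_i(p_j-p_l)\|\ge\frac{\delta}{2mn^2}\|p_j-p_l\|\quad\text{for all }i,j,l.$$
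Rounding then changes every projected distance between data points by a factor in $[1/2,3/2]$. Lemma IV.3 therefore holds with $\theta/2$ and $2\kappa$ in place of $\theta$ and $\kappa$.

To decode, run Reed–Solomon decoding modulo $q$, which gives $G'p_j\bmod q$. Subtract the encoding of this residue vector and divide the received coordinates by $q$, rounding down. Correct coordinates remain exact, so the step can be repeated. After logarithmically many steps, the bounded integer vector $G'p_j$ is determined. The consistency test of Lemma III.2 is unchanged. □

### C. Proof of Theorem IV.6

Let $\xi_j$ be the sensitivity of $p_j$. The machines use (2) with $r+1$ in place of $s$. Let $\xi_j^i$ be the sensitivity of $F_ip_j$ in the list $(F_ip_l)_{l\in J_i}$. Sensitivities are invariant under scaling, so we may take the entries of $F=F_i$ to be standard Gaussians.

**Projection preserves sensitivity.** Let $\mathcal L$ be an affine $r$-dimensional subspace with direction space $\mathcal L_0$, and let $v$ be the perpendicular from $\mathcal L$ to a point $p$. Then $\operatorname{dist}(Fp,F\mathcal L)$ is the length of the component of $Fv$ normal to the hyperplane $F\mathcal L_0$. Since $Fv$ is independent of $F\mathcal L_0$, this length is distributed as $|\mathcal N(0,\|v\|^2)|$.

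Fix $j$ and a solution $C$ whose ratio for $j$ is at least $\xi_j/2$. For $\eta\in(0,1)$, each of
$$\operatorname{dist}(Fp_j,FC)\ge\frac\eta{2k}\operatorname{dist}(p_j,C),\qquad \operatorname{cost}(FP,FC)\le\frac2\eta\operatorname{cost}(P,C)$$
fails with probability at most $\eta/2$. The first bound uses a union over the $k$ subspaces, and the second uses Markov's inequality.

So, with probability at least $1-\eta$, the sensitivity of $Fp_j$ in $FP$ is at least $\gamma_\eta\xi_j$, where $\gamma_\eta=\eta^3/(16k^2)$. Restricting to a sublist containing $j$ cannot decrease it, so the same bound holds for $\xi_j^i$. Taking $\eta=1/2$ and summing expectations gives
$$\sum_j\xi_j\le256k^2\mathfrak S. \tag{11}$$

**A finite family.** For each $C$ of positive cost, let $x_j=\operatorname{dist}(p_j,C)^z/\operatorname{cost}(P,C)$. Round $x_j$ down to a multiple $x_j^-$ of $\epsilon/n$.

A subspace is specified by a point $c$ and a $d\times r$ matrix $O$ with orthonormal columns. The squared distance from $p_j$ to it is $\|p_j-c\|^2-\|O^T(p_j-c)\|^2$. Treat $\operatorname{cost}(P,C)^{2/z}$ as one more variable. Then $x^-$ is determined by the signs of $O(kn^2/\epsilon)$ polynomials of degree at most 4 in $kd(r+1)+1$ variables. By Theorem II.2, there are $\exp(O(kd(r+1)\Lambda))$ vectors $x^-$.

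**A sampler.** Let $X=2\lceil c_3kd(r+1)\Lambda/\epsilon^2\rceil$ for a large constant $c_3$. Draw independent public uniform variables $U_j,U_j^1,\dots,U_j^X$. Let $M(C)$ be the $(X/2)$-th largest of the numbers $\operatorname{dist}(p_j,C)^z/U_j^\nu$.

For fixed $x^-$, the number of pairs $(j,\nu)$ with $U_j^\nu\le x_j^-$ has mean at least $3X/4$. The number with $U_j^\nu\le(x_j^-+\epsilon/n)/4$ has mean at most $5X/16$. Chernoff and union bounds show that, except with negligible probability,
$$\operatorname{cost}(P,C)\le M(C)\le4\operatorname{cost}(P,C)\quad\text{for all }C. \tag{12}$$
Hence $\hat\xi_j=4\sup_{M(C)>0}\operatorname{dist}(p_j,C)^z/M(C)$ lies in $[\xi_j,4\xi_j]$. Let $\pi_j=\min\{1,X\hat\xi_j\}$. Return $p_j$ with weight $1/\pi_j$ if $U_j\le\pi_j$.

Consider any fixed nonnegative vector with entries at most $\xi_j$ and sum at most one. By Bernstein's inequality, the weighted sample preserves its sum within $\epsilon$, except with probability $2e^{-\Omega(\epsilon^2X)}$. Apply this to all vectors $x^-$ and to $(\min\{\epsilon/n,\xi_j\})_j$, which dominates every $x-x^-$. The sample is thus an $O(\epsilon)$-coreset, and we rescale $\epsilon$.

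**The distributed scheme.** Put $Z_j=\min\{U_j/(4X),U_j^1,\dots,U_j^X\}$, and call $j$ essential if $Z_j\le\xi_j$. Every returned index is essential. If $C$ has positive cost, (12) shows that the $X/2$ largest ratios defining $M(C)$ have $U_j^\nu\le\xi_j$, so their indices are essential too. If $C$ has zero cost, all the ratios are zero. On any superset of the essential indices, the sampler therefore computes the same function $M$ and the same output.

Let $\eta=\delta/(2560\,mXk^2\mathfrak S)$, and let $W_i$ report $j\in J_i$ if $Z_j\le\xi_j^i/\gamma_\eta$. Index $j$ is essential with probability at most $5X\xi_j$, independently of $G$. By (11), the probability that some holder omits some essential index is at most
$$5mX\eta\sum_j\xi_j\le\delta/2.$$
By the Chernoff bound, each machine reports at most $10X\mathfrak S/\gamma_\eta$ indices, except with negligible probability. The FC applies Lemma III.2 and runs the sampler on the decoded points. □
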